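\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{notation}{Notation}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\DD}{\mathbb D}
\newcommand{\CF}{\mathcal F}
\newcommand{\CY}{\mathcal Y}
\newcommand{\CC}{\mathcal C}
\newcommand{\CJ}{\mathcal J}
\newcommand{\CV}{\mathcal V}
\newcommand{\ep}{\varepsilon}
\newcommand{\Rea}{\operatorname{Re}}

\begin{document}

\title[Threshold crossing under correlated L\'evy noise]{Threshold crossing in nonlinear filtering with additive L\'evy noise: a criterion for all margins and all copulas}
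\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A scalar signal $X$ and its observation $Y$ are driven additively by the two components of a L\'evy process. The drift and the sensor are Lipschitz, and the observation has a Brownian part. We ask whether the time at which the hidden signal first exceeds a threshold has an intensity relative to the observations.

Assuming that $X(0)$ has a density, or that the signal has a Brownian noise of its own, we answer this question for every two-dimensional L\'evy measure. The intensity fails to exist exactly when the signal noise has unbounded variation, creeps upwards, and an explicit integral diverges. This integral adds up, over all scales, the share of the signal noise that is explained by the observed noise. When it diverges, the whole creeping part of the conditional law of the crossing time is singular continuous. If the signal has a Brownian part uncorrelated with the observation noise, the criterion is an $L^2\log L$ condition on the regression of the signal jumps on the observed jumps. For noise of stable type with index in $(1,2)$, jumping away from the threshold, it becomes a condition on the L\'evy copula alone when the coupled part has the full index, and every Clayton copula violates it.
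\end{abstract}

\maketitle

\section{Introduction}

In a filtering problem one follows a signal $X$ through a noisy observation $Y$. Often the purpose is to watch a threshold $a$: a firm defaults, or a component fails, when the signal passes this level. The observer then wants to know the probability that $X(t)>a$, and also the rate at which the first passage time
\[
\tau=\inf\{t\ge0: X(t)>a\}
\]
is about to occur. This rate is called the intensity of $\tau$. It is the basic object of hazard rate models, but it need not exist.

Fernando and Hausenblas \cite{FH} studied the first of these two quantities when signal and observation have common jumps coupled by a L\'evy copula. They derived the Zakai equation for coupled jumps of finite variation and gave conditions under which it can be applied to the indicator of a half-line. Filtering equations and densities for other models with common jumps are treated in \cite{GG,DGG}.

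Earlier work on the intensity falls into three groups. In the first, the threshold is crossed by a jump. The compensator is then absolutely continuous under full information, and it remains so when information is removed \cite{JMP}; see also \cite{DZ} for L\'evy processes of finite variation. In the second group the signal may \emph{creep}, that is, cross the threshold continuously, but its noise is independent of the observation noise. Duffie and Lando \cite{DL} discovered that an intensity then exists for a Brownian signal. Their result was extended to diffusions and continuous observations in \cite{Cetin,FRL}, and a Brownian signal with compound Poisson jumps is considered in \cite{Ngom}. The third group concerns correlated Brownian noises. \c{C}etin \cite[Remark 3]{Cetin} asked how much correlation can be allowed, and Krylov \cite{Krylov} proved that the conditional law of an exit time is singular when the correlation is sufficiently strong. A related effect on persistence exponents was found by Mallein and Mi{\l}o\'s \cite{MM}.

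These results leave open what happens when a creeping signal shares infinitely many jumps with the observation. In the present paper we settle this question for scalar equations with additive noise and Lipschitz coefficients, under the condition on the initial law in Assumption \ref{ass}. We impose no moment, regularity, scaling or finite variation condition on the L\'evy measure. The answer, Theorem \ref{main}, involves two integrals. The first is Vigon's \cite{Vigon}, and decides whether a signal of unbounded variation can creep. The second has the form
\[
\int_0^1\frac{\Gamma(r)}{\Sigma(r)}\,\frac{dr}{r},
\]
where $\Sigma(r)$ measures the signal noise at scale $r$ and $\Gamma(r)$ measures the part of it explained by the observed noise. If it converges, the conditional law of the creeping time is absolutely continuous. If it diverges, this law is singular continuous. The Brownian correlation enters $\Gamma$ as a constant. The substance of the theorem lies in the jump term, which can make the integral converge or diverge arbitrarily slowly.

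The proof reverses time at the passage. The question then becomes whether one can detect, from one component of a L\'evy process, that the other has been conditioned to stay positive. Studying a random measure from one of its typical points is a familiar device \cite{LPP}, and the dichotomy is of Kakutani type \cite[Chapter IV]{JS}. The difficulty here is that the conditioned component is hidden, so that its effect on the observed jumps could average out. Our main estimate shows that this averaging costs only a constant factor, up to an error controlled by Vigon's integral.

The paper is organized as follows. Section \ref{s2} introduces the model and reduces the problem to the supremum of a L\'evy process. Section \ref{s3} contains the main theorem, its proof, and applications to copulas. The estimates used in the proof are established in Appendices \ref{aA}--\ref{aC}.

\begin{notation}
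The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp f'$ means $cf\le f'\le Cf$. We put $y_+=y\vee0$ and $[y]_r=(y\vee(-r))\wedge r$. The space of c\`adl\`ag paths on $[0,T]$ is $\DD$. Absolute continuity and singularity in time refer to Lebesgue measure.
\end{notation}

\section{Problem setting and reduction to a supremum}\label{s2}

Let $(L_1,L_2)$ be a two-dimensional L\'evy process on a space $(\Omega,\CF,(\CF_t)_{t\ge0},\PP)$ satisfying the usual conditions. Its Gaussian covariance matrix is
\[
\begin{pmatrix}\sigma^2&\varrho\\ \varrho&1\end{pmatrix},\qquad |\varrho|\le\sigma,
\]
and its L\'evy measure $\nu(dy,dz)$ is arbitrary, with margins $\nu_1,\nu_2$ on $\RR\setminus\{0\}$. On $\{z\ne0\}$ we disintegrate
\[
\nu(dy,dz)=K_z(dy)\,\nu_2(dz).
\]
Thus $K_z$ is the law of the jump of $L_1$ given that $L_2$ jumps by $z$. It is determined by the margins and the L\'evy copula \cite{KT}. We write $W$ for the Brownian part of $L_2$, $\eta$ for the jump measure of $L_2$, and $\tilde\eta(ds,dz)=\eta(ds,dz)-ds\,\nu_2(dz)$.

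The signal and the observation solve
\begin{align}
dX(t)&=b(X(t))\,dt+dL_1(t),& X(0)&=X_0,\label{X}\\
dY(t)&=g(X(t))\,dt+dL_2(t),& Y(0)&=0.\label{Y}
\end{align}
The independent L\'evy noise in the signal of \cite{FH} is included in $L_1$, and the Brownian observation noise is included in $L_2$. The following assumption holds throughout.

\begin{ass}\label{ass}
The functions $b$ and $g$ are Lipschitz. The variable $X_0$ is $\CF_0$-measurable and $X_0<a$. Either $X_0$ has a density or $\sigma>|\varrho|$.
\end{ass}

Let $(\CY_t)$ be the usual augmentation of the filtration of $Y$. The creeping event is
\[
\CC=\{\tau<\infty,\ X(\tau-)=X(\tau)\}.
\]
Let $A^c$ and $A^j$ be the $(\CY_t)$-dual predictable projections of $1_{\CC}1_{\{\tau\le t\}}$ and $1_{\Omega\setminus\CC}1_{\{\tau\le t\}}$. For $T>0$ let
\[
\mu_T(dt)=\PP(\tau\in dt,\ \CC\mid\CY_T),\qquad t\in[0,T].
\]

\begin{defn}
The time $\tau$ \emph{has an intensity} if $A^c+A^j$, the compensator of the submartingale $\PP(\tau\le t\mid\CY_t)$, is a.s.\ absolutely continuous.
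\end{defn}

For $x,r>0$ put $\bar\nu^+(x)=\nu_1((x,\infty))$, $\bar\nu^-(x)=\nu_1((-\infty,-x))$ and
\begin{gather*}
m_r(z)=\int [y]_r\,K_z(dy),\\
\Gamma(r)=\varrho^2+\int m_r(z)^2\,\nu_2(dz),\qquad
\Sigma(r)=\sigma^2+\int_0^1(x\wedge r)\,\bar\nu^-(x)\,dx .
\end{gather*}
The two integrals that decide the problem are
\begin{equation}\label{tests}
\CV=\int_0^1\frac{r\,\bar\nu^+(r)}{\Sigma(r)}\,dr,\qquad
\CJ=\int_0^1\frac{\Gamma(r)}{\Sigma(r)}\,\frac{dr}r .
\end{equation}
We use them only when $L_1$ has unbounded variation, and we set $\CV=\infty$ if $\Sigma\equiv0$.

The first step is the usual change of measure.

\begin{prop}\label{girsanov}
On every bounded time interval, the law of $(X,Y)$ is equivalent to the law of the solution of \eqref{X}--\eqref{Y} with $(b,g)$ replaced by $(b-\varrho g,0)$.
\end{prop}

\begin{proof}
Use the stochastic exponential of $-\int g(X)\,dW$ as a density, stopped when $|X|$ exceeds $n$. Under the new measure, $(L_1+\varrho\int g(X)\,dt,\,Y)$ agrees up to that time with an $(\CF_t)$-L\'evy process having the law of $(L_1,L_2)$. The signal solves the equation with drift $b-\varrho g$ driven by this process. That equation does not explode, so the unstopped exponential is a strictly positive martingale, and the claim follows.
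\end{proof}

Fix $T>0$. We call a measurable set $N\subset[0,T]\times\DD$
\begin{itemize}
\item \emph{negligible} if $\int_0^T1_N(t,Y)\,dt=0$ a.s.;
\item \emph{avoided} if $\PP(\CC,\ \tau\le T,\ (\tau,Y)\in N)=0$.
\end{itemize}
Both notions are invariant under equivalent changes of measure. \emph{When proving statements about them we therefore assume that $g=0$ and $Y=L_2$.}

Next we remove the drift. Let $\tilde b(x)=b(a+[x-a]_1)$. Let $L$ be obtained from $L_1$ by replacing each jump $y$ by $[y]_1$ and adding $Bt$, where $B\ge\sup|\tilde b|$ is so large that $\EE L(1)>0$. Then $(L,Y)$ is a L\'evy process, and it has the same integrals \eqref{tests}. Put
\[
S(t)=\sup_{s\le t}L(s),\qquad \ell(t)=S(t)-\sum_{s\le t}\Delta S(s).
\]
Let $\ell^{(s)}(t)$, $t\ge s$, be the same functional of the increments of $L$ after time $s$. If $L$ has unbounded variation, Vigon's theorem (\cite{Vigon}, \cite[Theorem 7.11]{Kyp}) states that its ascending ladder height process has positive drift if and only if $\CV<\infty$. The process $\ell$ is this drift times the local time at the supremum. In particular $\ell\equiv0$ if $\CV=\infty$.

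\begin{prop}\label{transfer}
If $\int_s^T1_N(t,Y)\,d\ell^{(s)}(t)=0$ a.s.\ for every rational $s\in(0,T)$, then $N$ is avoided.
\end{prop}

\begin{proof}
Let $\Phi_t(x)$ solve $d\Phi=(\tilde b(\Phi)-B)\,dt+dL$ with $\Phi_0=x$, and let $\tau(x)$ be its first passage time above $a$. The drift lies in $[-2B,0]$. By Gronwall's lemma,
\begin{equation}\label{flow}
e^{-Ct}\le\frac{\Phi_t(x)-\Phi_t(x')}{x-x'}\le e^{Ct},
\end{equation}
and the same holds for the flow of \eqref{X}.

Suppose that $s<\tau(x)\le t\le T$. For $v\le s$ we have $a\ge\Phi_v\ge\Phi_s+L(v)-L(s)$. We also have $a\le\Phi_{\tau(x)}\le\Phi_s+S(t)-L(s)$. Hence
\[
S(s)-L(s)\le a-\Phi_s(x)\le S(t)-L(s).
\]
By \eqref{flow}, such points $x$ form a set of measure at most $e^{CT}(S(t)-S(s))$. Thus, path by path,
\begin{equation}\label{dom}
\operatorname{Leb}\{x<a:\tau(x)\in dt\}\le e^{CT}\,dS(t)\qquad\text{on }(0,T].
\end{equation}
On the set of continuity times of $L$, the measure $dS$ equals $d\ell$.

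For $s>0$, the law of $X(s)$ given $\CY_s$ is absolutely continuous. If $X_0$ has a density, this follows from \eqref{flow}. If $\sigma>|\varrho|$, condition on $X_0$, on $W$ and on all jumps, and apply Girsanov's theorem to the remaining Brownian motion. This conditional law does not change if we also condition on the increments of the noise after $s$.

On $\CC$ there is a rational $s\in(0,\tau)$ such that, from time $s$ until slightly after $\tau$, we have $|X-a|<1$ and no jump of $L_1$ exceeds $1$ in modulus. On this interval $X$ follows the flow $\Phi$ restarted from $X(s)$. By \eqref{dom} and the hypothesis, the starting points from which this flow creeps at a time $t$ with $(t,Y)\in N$ form a Lebesgue null set. Almost surely $X(s)$ is not in this set.
\end{proof}

\begin{prop}\label{creep}
Let $L_1$ have unbounded variation. If $\CV=\infty$, then $\PP(\CC)=0$. If $\CV<\infty$, then $\PP(\CC,\ \tau\le T)>0$ for every $T>0$.
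\end{prop}

\begin{proof}
The first claim follows from Proposition \ref{transfer}. Let $\CV<\infty$. The subordinators $\ell^{-1}$ and $S\circ\ell^{-1}$ have drifts $0$ and $1$ (see Appendix \ref{aA}), and the drift of a subordinator is its a.s.\ derivative at $0$. So, as $\ep\to0$, the time $t=\ell^{-1}(2\ep)$ satisfies
\[
t=o(\ep),\qquad L(t)=S(t)\ge2\ep,\qquad S(t)-\ell(t)=o(\ep).
\]
For small $\ep$, every point of $(a-\ep,a)$ has therefore passed $a$ by time $t$. By \eqref{dom}, a.s.
\begin{equation}\label{most}
\text{all of $(a-\ep,a)$, except a set of measure $o(\ep)$, creeps within time $o(\ep)$.}
\end{equation}
This also holds for the flow of \eqref{X}, since the truncations are inactive for small $\ep$.

Choose $s\in(0,T/3)$ with $\PP(\tau>s)>0$. Let $E$ be the set where the density of $X(s)$ on $\{\tau>s\}$ is positive, and let $x_0<a$ be a density point of $E$. We restart the clock and take $\ep$ small. With positive probability, during a time $T/3$ the noise has no jump of modulus above $\ep/2$ and the solution from $x_0$ exceeds $a-\ep$. To see this, let $L_1'$ be the noise without those jumps. By Rogozin's theorem \cite[Chapter VI]{Bertoin}, $\limsup_{t\downarrow0}L'_1(t)/t=\infty$. By concatenating short pieces, $L_1'$ has positive probability of reaching any given level by time $T/3$ without first going below $-1$. On this event, as long as the solution is below $a$, Gronwall's lemma bounds its drift independently of that level. So a sufficiently high level forces the solution above $a-\ep$.

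At the first time this happens, the image of $E\cap(x_0-\ep,x_0)$ under the flow lies in $(a-C\ep,a)$ and has measure at least $c\ep$, and none of its points has passed $a$. By \eqref{most} and the strong Markov property, for small $\ep$ there is positive probability that a subset of $E$ of positive measure creeps within time $2T/3$. Fubini's theorem and the Markov property at $s$ finish the proof.
\end{proof}

\section{Necessary and sufficient conditions for an intensity}\label{s3}

We can now state the main result.

\begin{thm}\label{main}
Let Assumption \ref{ass} hold. Then $\tau$ has \emph{no} intensity if and only if
\[
L_1\text{ has unbounded variation},\qquad \CV<\infty\qquad\text{and}\qquad\CJ=\infty .
\]
More precisely, for every $T>0$ the following hold almost surely.
\begin{enumerate}
\item[(a)] $A^j$ is absolutely continuous, $A^c$ is continuous, and $\mu_T$ has no atoms.
\item[(b)] If $L_1$ has bounded variation, then $A^c$ and $\mu_T$ are absolutely continuous.
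\item[(c)] If $L_1$ has unbounded variation and $\CV=\infty$, then $A^c$ and $\mu_T$ vanish.
\item[(d)] Let $L_1$ have unbounded variation and $\CV<\infty$, so that $\PP(\CC,\ \tau\le T)>0$. If $\CJ<\infty$, then $A^c$ and $\mu_T$ are absolutely continuous. If $\CJ=\infty$, both are singular.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: reductions.} By the compensation formula, a predictable $dt\otimes\PP$-null set a.s.\ contains no jump time of $L_1$. Hence $A^j$ is absolutely continuous.

The probability $\PP(\CC,\ \tau\le T,\ (\tau,Y)\in N)$ equals $\EE\int1_N\,d\mu_T$. For predictable $N$ it also equals $\EE\int_0^T1_N\,dA^c$. So $A^c$ and $\mu_T$ are absolutely continuous on $[0,T]$ if every negligible set is avoided. They are singular there if the complement of some predictable negligible set is avoided. From now on $g=0$.

Since $\ell$ is continuous, Proposition \ref{transfer} shows that sets with countable time sections are avoided. This proves (a). In the case of bounded variation $\ell$ is Lipschitz, which proves (b). Proposition \ref{creep} gives (c) and the positivity in (d). The first assertion of the theorem follows from (a)--(d). It remains to prove the dichotomy in (d).

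We now let $K_z$ denote the kernel of the pair $(L,Y)$. It is carried by $[-1,1]$. Put
\[
h(x)=\PP\big(x+L(s)\ge0\text{ for all }s\ge0\big),\qquad\omega(x)=xh(x).
\]
For $x>0$ let $\PP^x$ be $\PP$ conditioned on the event in this formula, and write $\xi_s=x+L(s)$. The density of $\PP^x$ on $\CF_t$ is $h(\xi_t)1_{\{\inf_{s\le t}\xi_s\ge0\}}/h(x)$. By Girsanov's theorem for random measures \cite[Theorem III.3.17]{JS}, the $(\CF_t)$-compensator of $\eta$ under $\PP^x$ is
\begin{equation}\label{comp}
\big(1+\theta_z(\xi_{s-})+\kappa_z(\xi_{s-})\big)\,ds\,\nu_2(dz).
\end{equation}
Here $\theta_z$ and $\kappa_z$ are the following functions, taken with $K=K_z$:
\begin{equation}\label{theta}
\theta(x)=\int_{y\le x}\frac{h(x+y)-h(x)}{h(x)}\,K(dy),\qquad
\kappa(x)=\int_{y>x}\frac{h(x+y)-h(x)}{h(x)}\,K(dy).
\end{equation}
Since $h$ is increasing and subadditive, $|\theta|\le1$ and $\kappa\ge0$. With $m_r=\int[y]_r\,K(dy)$, put
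\begin{equation}\label{JV}
J(K)=\int_0^1\Big(\frac{m_r}r\Big)^2h(r)\,dr\le1,\qquad V(K)=\int\big(\omega(y_+)+y^2\big)\,K(dy).
\end{equation}
We have $h(r)\asymp r/\Sigma(r)$ on $(0,1]$ by Lemma \ref{reg}, and $\omega(y)\asymp\int_0^yh$ by \eqref{sub}. Moreover $\Sigma$ is bounded. Therefore
\begin{equation}\label{equiv}
\int V(K_z)\,\nu_2(dz)<\infty,\qquad\text{and}\qquad
\CJ<\infty\iff\varrho=0\text{ and }\int J(K_z)\,\nu_2(dz)<\infty .
\end{equation}

\emph{Step 2: absolute continuity when $\CJ<\infty$.} We first bound the relative entropy of the law of $Y$ under $\PP^x$ with respect to its law under $\PP$, uniformly in $x$. Since $\varrho=0$, the process $W$ is a Brownian motion independent of $\eta$ under both measures. So only $\eta$ matters.

Let $F$ be a bounded function of the restriction of $\eta$ to $[0,t]\times\{|z|>\ep\}$. Martingale representation for $\EE[e^F\mid\CF_s]$ gives a bounded predictable $w$, carried by that set, such that
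\[
F=\log\EE e^F+\int w\,d\eta-\iint(e^w-1)\,ds\,\nu_2(dz).
\]
We take the expectation under $\PP^x$ and use \eqref{comp} together with $wv-e^w+1\le v\log v-v+1$. The last expression is at most $(v-1)^2$, and at most $(v-1)\log v$. For $v=1+\theta+\kappa$ it is thus bounded by $C(\theta^2+\kappa\log(2+\kappa))$. By \eqref{green}, Lemma \ref{upper} and \eqref{equiv},
\[
\EE^xF-\log\EE e^F\le C\int\big(J(K_z)+V(K_z)\big)\,\nu_2(dz)<\infty .
\]
The variational formula for relative entropy, and the limit $\ep\to0$, give the required bound.

Let $D_x(t)$ be the time-reversed density in Lemma \ref{reverse}, and put $d_x(t,Y)=\EE[D_x(t)\mid Y]$. We have shown that $\EE[d_x\log d_x]\le C$ for all $t$ and $x$. Hence the $d_x$ are uniformly integrable on $[0,T]\times\DD$, and they converge weakly in $L^1$ to some $d$ along a sequence $x\to0$. Apply Lemma \ref{reverse} to $F(t)=\varphi(t)G(Y)$, with $\varphi$ continuous and $G$ bounded. By a monotone class argument,
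\[
\gamma'\,\EE\int_0^T1_N(t,Y)\,h(L(t))\,d\ell(t)=\EE\int_0^T1_N(t,Y)\,d(t,Y)\,dt
\]
for all measurable $N$. Since $L(t)=S(t)>0$ for $d\ell$-a.e.\ $t$, a negligible set is a.s.\ not charged by $d\ell$. By conditioning on $\CY_s$ and using Fubini's theorem, the same holds for $d\ell^{(s)}$. Proposition \ref{transfer} now shows that every negligible set is avoided.

\emph{Step 3: detecting the conditioning when $\CJ=\infty$.} We claim that there is $c_0>0$ with the following property. For each $\delta\in(0,1)$ there is a statistic $\Theta$ such that
\begin{equation}\label{test}
\EE\Theta^2\le\delta,\qquad\liminf_{x\to0}\PP^x(\Theta\ge1)\ge c_0 .
\end{equation}
It is a multiple of $\int f(s,z)\,\tilde\eta(ds,dz)$ or of $\int f(s)\,dW(s)$. The function $f$ is deterministic, bounded and smooth in $s$. It vanishes for $s=0$, for $s\ge\delta$ and, in the first case, for small $|z|$.

Let $\psi$ be smooth with $1_{[0,\delta/2]}\le\psi\le1_{[0,\delta]}$ on $[0,\infty)$. We use the weights
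\[
w_k(s)=e^{-2^ks}-e^{-2^{k+1}s}\ge0,\qquad\sum_{k\ge0}w_k\le1,\qquad\int_0^\infty w_k\,ds=2^{-k-1},
\]
together with the scales $r_k$ and the probability densities $p_k$ of Lemma \ref{scales}.

Suppose first that $\int J(K_z)\,\nu_2(dz)=\infty$. Put $\bar\theta_k(z)=\int\theta_z\,p_k\,dx$. For $Z=\{|z|>\ep\}$ and large integers $n\le n'$, let
\[
f_0(s,z)=1_Z(z)\sum_{k=n}^{n'}\bar\theta_k(z)w_k(s),\qquad f=\psi f_0,\qquad
M=\int_Z\sum_{k=n}^{n'}2^{-k-1}\bar\theta_k(z)^2\,\nu_2(dz).
\]
The integral $\int_ZJ(K_z)\,\nu_2(dz)$ is finite and tends to infinity as $\ep\to0$. By Lemma \ref{lower} and \eqref{equiv}, for each large $n$ we can therefore choose $\ep$ and $n'$ so that $M$ is as large as we like and $\int_Z(J+V)(K_z)\,\nu_2(dz)\le CM$. Then \eqref{green} and Lemma \ref{upper} give
\begin{equation}\label{second}
\EE^x\int_0^\infty\!\!\int_Z\theta_z(\xi_s)^2\,\nu_2(dz)\,ds\le C_1M,
\end{equation}
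with $C_1$ independent of $x$, $n$ and $\delta$. We have $|f|\le1$. By Jensen's inequality, in the norm of $L^2(ds\,\nu_2)$,
\[
\|f\|_2^2\le\|f_0\|_2^2\le M,\qquad\|f-f_0\|_2^2\le2e^{-2^{n-1}\delta}M .
\]
We fix $n$ so that $2e^{-2^{n-1}\delta}\le1/(4C_1)$, and put
\[
I=\iint f(s,z)\,\theta_z(\xi_s)\,\nu_2(dz)\,ds .
\]
If $f$ is replaced by $f_0$, the $\PP^x$-mean of this integral tends to $M$ by \eqref{pk}. Hence \eqref{second} and the Cauchy--Schwarz inequality give
\[
\liminf_{x\to0}\EE^xI\ge M/2,\qquad\EE^xI^2\le C_1M^2,\qquad\text{and so}\qquad
\liminf_{x\to0}\PP^x(I\ge M/4)\ge\frac1{16C_1}.
\]
By \eqref{comp}, the difference $\int f\,d\tilde\eta-I$ is the sum of a $\PP^x$-martingale integral and of $\iint f\kappa_z(\xi_s)\,\nu_2(dz)\,ds$. By \eqref{green}, Lemma \ref{upper} and \eqref{equiv}, the first has second moment at most $2M+C$ and the second has $L^1$-norm at most $C$. For large $M$, the statistic $\Theta=8M^{-1}\int f\,d\tilde\eta$ therefore satisfies \eqref{test}.

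In the remaining case $\varrho\ne0$, say $\varrho>0$. Then $\sigma>0$, and $h$ has a continuous positive derivative on $[0,\infty)$ by (F2) in Appendix \ref{aA}. Thus $h'(x)/h(x)\ge c/x$ on $(0,1]$, and $r_k\asymp2^{-k/2}$. Under $\PP^x$, the process $W-\varrho\int(h'/h)(\xi_s)\,ds$ is a Brownian motion. By Lemma \ref{scales} and \eqref{sub}, there is $\Lambda$ such that $\int_0^{\Lambda r_k}p_k\ge1/2$ for all large $k$. Take
\[
f=\psi\sum_{k=n}^{2n-1}2^{k/2}w_k ,
\]
so that $\int f^2ds\le n$. For large $n$, the drift part of $\int f\,dW$ under $\PP^x$ is at least
\[
c\sum_{k=n}^{2n-1}2^{k+1}\int_0^\infty\psi(s)w_k(s)1_{\{\xi_s\le\Lambda r_k\}}\,ds .
\]
Each of the $n$ terms lies in $[0,1]$, and by \eqref{pk} its mean exceeds $1/3$ for small $x$. So their sum is at least $n/6$ with probability at least $1/6$. The martingale part has variance at most $n$. A fixed multiple of $n^{-1}\int f\,dW$ therefore satisfies \eqref{test} for large $n$.

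\emph{Step 4: singularity when $\CJ=\infty$.} Let $\Theta_i$ satisfy \eqref{test} with $\delta=2^{-i}$. For $t\ge2^{-i}$, let $\Theta_i(t)$ be this statistic evaluated on the path of $Y$ reversed at time $t$. It is a multiple of $\int_{s\le t}f(t-s,z)\,\tilde\eta(ds,dz)$ or of $\int_0^tf(t-s)\,dW(s)$. It is continuous in $t$ and $(\CY_t)$-adapted. So the set
\[
N=\{(t,Y):\ t>0,\ \limsup_{i\to\infty}\Theta_i(t)>0\}
\]
is predictable. It is negligible because $\sum_i\EE\Theta_i^2<\infty$. With $\varphi(v)=v_+\wedge1$, Lemma \ref{reverse} gives
\[
\gamma'\,\EE\int_1^2\varphi(\Theta_i(t))\,h(L(t))\,d\ell(t)=\lim_{x\to0}\EE^x\varphi(\Theta_i)\ge c_0\qquad\text{for all }i .
\]
By the reverse Fatou lemma, $\EE\int_1^21_N(t,Y)\,d\ell(t)>0$.

Whether $(t,Y)\in N$ depends only on the increments of $Y$ in an arbitrarily short interval before $t$, by a rule that does not depend on $t$. By the strong Markov property,
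\[
v\longmapsto\int_0^{\ell^{-1}(v)}1_N(t,Y)\,d\ell(t)=\int_0^v1_N(\ell^{-1}(v'),Y)\,dv'
\]
is therefore a continuous subordinator, hence a deterministic linear function. Its derivative takes only the values $0$ and $1$, and we have just excluded $0$. So $d\ell$ is a.s.\ carried by $N$, and the same is true of each $d\ell^{(s)}$. By Proposition \ref{transfer}, the complement of $N$ is avoided. This completes the proof.
\end{proof}

\begin{rem}
Suppose that $\varrho=0$ and that the coupled jumps have finite variation, that is, $\int_{z\ne0}(|y|\wedge1)\,\nu(dy,dz)<\infty$. This is the situation in \cite{FH}. We have $\Sigma(r)\ge r\Sigma(1)$ and $\Gamma(r)\le\int_{z\ne0}[y]_r^2\,d\nu$ for $r\le1$, so $\CJ<\infty$ in case (d). Under Assumption \ref{ass}, an intensity therefore exists whatever the copula and the independent noise.
\end{rem}

The next two corollaries show what can happen beyond finite variation.

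\begin{cor}\label{llogl}
Let Assumption \ref{ass} hold, let $\sigma>0$, and put $m(z)=\int[y]_1\,K_z(dy)$. Then $\tau$ has an intensity if and only if
\[
\varrho=0\qquad\text{and}\qquad\int m(z)^2\log\frac1{|m(z)|}\,\nu_2(dz)<\infty .
\]
\end{cor}

\begin{proof}
Here $\Sigma\asymp1$ and $\CV<\infty$. Fix $z$ and $r\le1$. Both $m_r$ and $[m]_r$ lie in $[-r,r]$, and both are within $e_r=\int(|[y]_1|-r)_+\,K_z(dy)$ of $m$. Hence
\[
\int_0^1(m_r-[m]_r)^2\,\frac{dr}r\le4\int_0^1e_r\,dr=2\int[y]_1^2\,K_z(dy),
\]
which is $\nu_2$-integrable. Finally $\int_0^1[m]_r^2\,dr/r=m^2(\frac12+\log\frac1{|m|})$, and $m^2$ is $\nu_2$-integrable.
\end{proof}

\begin{ex}
Let $\sigma>0$, $\varrho=0$ and $\nu_1(dy)=|y|^{-3}(\log|y|)^{-2}1_{\{|y|<1/2\}}\,dy$. If $\Delta L_2=|\Delta L_1|$, then $m=0$ and an intensity exists, although the size of every jump is observed. If $\Delta L_2=\Delta L_1$, there is no intensity, although the signal has a Brownian noise independent of the observation noise.
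\end{ex}

For the second corollary let $\sigma=0$ and $L_1=-(L_0+L')$. We assume that $L_0$, $L'$ and $L_2$ have only positive jumps, with tail integrals $U_0$, $U_1$ and $U_2$, and that $L_0$ is independent of the L\'evy process $(L',L_2)$. The case $L_0=0$ is allowed. Let $H$ be a L\'evy copula of $(L',L_2)$, so that
\[
\nu\big((-\infty,-r)\times(z,\infty)\big)=H(U_1(r),U_2(z)),\qquad r,z>0 .
\]

\begin{cor}\label{copula}
In this setting, let Assumption \ref{ass} hold and let $\nu_2$ be infinite and without atoms. Suppose that, as $r\to0$,
\[
U_0(r)+U_1(r)\asymp r^{-\alpha},\qquad U_1(r)\asymp r^{-\beta},\qquad 1<\alpha<2,\quad0<\beta\le\alpha .
\]
If $\beta<\alpha$, then $\tau$ has an intensity for every copula. If $\beta=\alpha$, it has one if and only if
\begin{equation}\label{Htest}
\int_1^\infty\!\!\int_0^\infty\Big(\frac{\partial_vH(u,v)}u\Big)^2\,dv\,du<\infty .
\end{equation}
Condition \eqref{Htest} fails for every copula with the scaling property $H(cu,cv)=cH(u,v)$, except the independence copula. In particular it fails for the Clayton copula $(u^{-p}+v^{-p})^{-1/p}$ with any $p>0$.
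\end{cor}

\begin{proof}
We have $\CV=0$ and $\Sigma(r)\asymp r^{2-\alpha}$. Let $k(r,z)=K_z((-\infty,-r))$. Then
\[
|m_r(z)|/r=\int_0^1k(vr,z)\,dv\ge k(r,z).
\]
Since $\int_0^1v^{-\alpha/2}dv<\infty$, Minkowski's inequality shows that the two sides have comparable norms in $L^2((0,1),r^{\alpha-1}dr)$. The map $U_2$ sends $\nu_2$ to Lebesgue measure on $(0,\infty)$, so $k(r,z)=\partial_vH(U_1(r),U_2(z))$ for $\nu_2$-a.e.\ $z$. Consequently
\[
\CJ\asymp\int_0^1G(U_1(r))\,r^{\alpha-1}\,dr,\qquad G(u)=\int_0^\infty(\partial_vH(u,v))^2\,dv .
\]
The function $G$ is nondecreasing, so $\CJ<\infty$ if and only if $\int_1^\infty G(u)u^{-1-\alpha/\beta}du<\infty$. Since $G(u)\le u$, this holds for $\beta<\alpha$. For $\beta=\alpha$ it is \eqref{Htest}. Under the scaling property $G(u)=uG(1)$, and $G(1)=0$ only if $H$ vanishes on $(0,\infty)^2$.
\end{proof}

\begin{ex}
For finite $u,v$ let $H(u,v)=v\wedge\int_0^u(\log(e+s))^{-p}\,ds$, where $p>0$. Under this copula a jump of size $r$ is seen in the observation with probability $(\log(e+U_1(r)))^{-p}$ when $U_1$ is continuous. Here $G(u)\asymp u(\log u)^{-p}$ for large $u$, so \eqref{Htest} holds exactly when $p>1$.
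\end{ex}

\appendix

\section{The survival probability of a creeping L\'evy process}\label{aA}

In the appendices $L$ has unbounded variation, jumps in $[-1,1]$ and positive mean, and $\CV<\infty$. Constants depend only on the law of $L$. We use the following standard facts, see \cite[Chapters III and VI]{Bertoin} and \cite[Chapters 6 and 7]{Kyp}.

\smallskip
(F1) The point $0$ is regular for both half-lines, so $\{t:L(t)=S(t)\}$ is a Lebesgue null set. The process $\ell$ is a local time on this set. Its right-continuous inverse $\ell^{-1}$ has no drift, and the ladder height $\Xi=S\circ\ell^{-1}$ has drift $1$. The pair $(\ell^{-1},\Xi)$ has Laplace exponent
\[
\Psi(q,p)=\lambda(q)+p+\int_{(0,1]}(1-e^{-px})\,\Pi_q(dx),\qquad\Pi_q(dx)=\int e^{-qt}\,\Pi(dt,dx),
\]
where $\Pi$ is its L\'evy measure. The function $\lambda$ is concave and increases from $0$ to $\infty$. The function $1/\Psi(q,\cdot)$ is the Laplace transform of $u_q(x)=\EE[e^{-qT_x};L(T_x)=x]$, where $T_x$ is the first passage time of $L$ above $x$. The function $u=u_0\le1$ is continuous and positive on $[0,\infty)$.

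\smallskip
(F2) The function $h$ is the renewal function of the descending ladder height, normalized to have killing rate $1$. It is subadditive and increasing, it vanishes on $(-\infty,0]$, and it is positive on $(0,\infty)$. We have $\int e^{-px}h(dx)=1/\phi(p)$, where
\begin{equation}\label{phi}
\phi(p)=1+c_1\sigma^2p+c_2\int_{(0,1]}\nu^-(dv)\int_0^v(1-e^{-px})\,u(v-x)\,dx .
\end{equation}
Here $c_1,c_2>0$, and $\nu^-$ is the L\'evy measure of the sizes of the negative jumps of $L$. The jump term is Vigon's formula for the ladder L\'evy measure (\cite{Vigon}, \cite[Theorem 7.8]{Kyp}). If $\sigma>0$, this ladder height has positive drift, so $h'$ is continuous and positive on $[0,\infty)$.

\smallskip
(F3) Let $\zeta_x=\inf\{s:x+L(s)<0\}$. Let $h_q$ be the renewal measure of the descending ladder height, discounted at rate $q$ in the ladder time, so that $h_0=h$. By the Wiener--Hopf factorization there is $\gamma>0$ such that, for all $q\ge0$ and $F\ge0$,
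\[
\EE\int_0^{\zeta_x}e^{-qs}F(x+L(s))\,ds=\gamma\int_{[0,x]}h_q(dv)\int_0^\infty F(x-v+w)\,u_q(w)\,dw .
\]
The same formula holds for $-L$ with the two renewal measures exchanged.

\smallskip
Subadditivity gives
\begin{equation}\label{sub}
h(vr)\le(1+v)h(r),\qquad \int_0^\infty e^{-x/r}h(x)\,dx\asymp\omega(r),\qquad
\frac{\omega(r)}{\omega(R)}\ge\frac{r^2}{2R^2}\quad(r\le R).
\end{equation}
With $\bar\Pi_q(x)=\Pi_q((x,\infty))$, inverting the Laplace transform in (F1) gives
\begin{equation}\label{volterra}
u_q+(\lambda(q)+\bar\Pi_q)*u_q=1 .
\end{equation}
For $q=0$ this yields $u=1+1*\sum_{n\ge1}(-\bar\Pi_0)^{*n}$, where the series converges in $L^1(e^{-px}dx)$ for large $p$. So $u$ has bounded variation on $[0,1]$.

\begin{lem}\label{reg}
We have $h(r)\asymp r/\Sigma(r)$ on $(0,1]$. The function $h$ is absolutely continuous, and for all $R>0$ and $|y|\le R/2$,
\[
\int_R^{2R}h'(x)^2\,dx\le C\,\frac{h(R)^2}R,\qquad
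\int_R^{2R}|h(x+y)-h(x)-yh'(x)|^2\,dx\le C\,\frac{h(R)^2|y|^3}{R^2}.
\]
\end{lem}

\begin{proof}
Let $\Rea p>0$ and $r=1/|p|$. Note that $\Sigma(r)\asymp\sigma^2+\int v(v\wedge r)\,\nu^-(dv)$, and that $c\le u\le1$ on $[0,1]$. Write $\phi=\phi_1+\phi_2$, where $\phi_1$ consists of the term $c_1\sigma^2p$ and the part $v\le r$ of the integral in \eqref{phi}. For $x\le r$ we have $\Rea((1-e^{-px})/p)=\int_0^x\Rea e^{-pw}dw\ge cx$. Hence
\[
|\phi_1(p)|\ge\frac cr\Big(\sigma^2+\int_{v\le r}v^2\,\nu^-(dv)\Big).
\]
For $v>r$ we have $\int_0^v(1-\Rea e^{-px})\,dx\ge cv$. Hence
\[
|\phi_2(p)|\asymp\Rea\phi_2(p)\asymp1+\int_{v>r}v\,\nu^-(dv).
\]
Since $\Rea\phi_1\ge0$, it follows that $|\phi_2|\le C|\phi|$, and then also $|\phi_1|\le C|\phi|$. Thus
\[
|\phi(p)|\ge c\,(1+\Sigma(r)/r).
\]
For real $p$ the reverse inequality is immediate from \eqref{phi}. By \eqref{sub}, $h(r)\asymp1/\phi(1/r)$. As $\Sigma(r)/r\ge\Sigma(1)>0$ on $(0,1]$, this proves the first claim.

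The function $x\mapsto xu(v-x)1_{\{0<x<v\}}$ has total variation at most $Cv$. Integration by parts and the trivial bound give $|\int_0^vxu(v-x)e^{-px}dx|\le Cv(v\wedge r)$. Therefore $|\phi'(p)|\le C\Sigma(r)\le C|\phi(p)|/|p|$.

Now take $\Rea p=1/R$. Then $|\phi(p)|\ge\phi(1/R)\ge c/h(R)$, and so
\[
\Big|\int xe^{-px}\,h(dx)\Big|=\frac{|\phi'(p)|}{|\phi(p)|^2}\le\frac{Ch(R)}{|p|}.
\]
By Plancherel's theorem, $xe^{-x/R}h(dx)$ has a density $k$ satisfying
\[
\|k\|_{L^2}^2\le Ch(R)^2R,\qquad\|k(\cdot+y)-k\|_{L^2}^2\le Ch(R)^2|y| .
\]
We have $h'(x)=k(x)e^{x/R}/x$. On $[R/2,3R]$ the factor $e^{x/R}/x$ is $O(R^{-1})$, and its derivative is $O(R^{-2})$. This gives the bound on $h'$, and also $\int_R^{2R}|h'(x+y)-h'(x)|^2dx\le Ch(R)^2|y|/R^2$. Integrating in $y$, with Minkowski's inequality, gives the last claim.
\end{proof}

\section{The process conditioned to stay positive}\label{aB}

The measures $\PP^x$ are the usual laws of a L\'evy process conditioned to stay positive \cite{CD}. We need three properties as $x\to0$.

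\begin{lem}\label{resolvent}
For $F\ge0$ and $x>0$,
\begin{equation}\label{green}
\EE^x\int_0^\infty F(\xi_s)\,ds\le\gamma\int_0^\infty F(y)h(y)\,dy .
\end{equation}
For bounded $F$ and $q>0$, we have $\EE^x\int_0^\infty e^{-qs}F(\xi_s)\,ds\to\gamma\int_0^\infty Fhu_q\,dy$ as $x\to0$.
\end{lem}

\begin{proof}
Apply (F3) to $Fh/h(x)$. The bound \eqref{green} follows from $u\le1$. Let $\mathbf e$ be an independent exponential time of rate $q$. The difference $h(x)-h_q([0,x])$ is the expected local time at the infimum between $\mathbf e$ and $\zeta_x$. By the Markov property it is at most $\PP(\zeta_x>\mathbf e)\,h(x)$, and this is $o(h(x))$ by regularity. The limit now follows from the continuity of translations of $u_q$ in $L^1$.
\end{proof}

For $k\ge0$ put $r_k=1/\lambda(2^k)$ and
\[
p_k(x)=2^{k+1}\gamma h(x)\big(u_{2^k}(x)-u_{2^{k+1}}(x)\big),\qquad
\tilde p_k(x)=2^{k+1}\gamma h(x)\big(e^{-x/r_k}-e^{-x/r_{k+1}}\big).
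\]

\begin{lem}\label{scales}
Each $p_k$ is a probability density, and for bounded $F$,
\begin{equation}\label{pk}
\lim_{x\to0}\EE^x\int_0^\infty w_k(s)F(\xi_s)\,ds=2^{-k-1}\int_0^\infty Fp_k\,dy .
\end{equation}
Moreover,
\[
\omega(r_k)\asymp2^{-k},\qquad\|p_k-\tilde p_k\|_{L^1}\to0,\qquad\sum_{k\ge0}2^{-k}(p_k+\tilde p_k)\le4\gamma h .
\]
Finally $r_k/2\le r_{k+1}\le r_k$, and there is an integer $j$ such that $r_{k+j}\le r_k/2$ for all $k$.
\end{lem}

\begin{proof}
Lemma \ref{resolvent} gives \eqref{pk}. With $F=1$ it gives $q\gamma\int hu_q=1$ and $\int p_k=1$. The bound on the series follows by telescoping.

By the compensation formula, $L$ a.s.\ does not jump at a time with $L(t-)=S(t-)$, since these times form a Lebesgue null set. So $\Pi$ does not charge $\{t=0\}$, and $\ep_q=\int x\,\Pi_q(dx)$ tends to $0$ as $q\to\infty$. Write $\lambda=\lambda(q)$, $r=1/\lambda$ and $e_\lambda(x)=e^{-\lambda x}$. The function $v_q=\bar\Pi_q*u_q$ takes values in $[0,\ep_q]$. By \eqref{volterra}, $u_q-e_\lambda=\lambda e_\lambda*v_q-v_q$, so $|u_q-e_\lambda|\le\ep_q$.

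The Laplace transform in (F1) gives $\int_0^\infty(1+v)u_q(rv)\,dv=2+\ep_q$. By Scheff\'e's lemma, $\int_0^\infty(1+v)|u_q(rv)-e^{-v}|\,dv\to0$. With \eqref{sub} we obtain
\[
\int h\,|u_q-e_\lambda|\,dx=o(\omega(r)),\qquad\int h\,e_\lambda\,dx\asymp\omega(r).
\]
Since $q\gamma\int hu_q=1$, it follows that $q\,\omega(r)\asymp1$ for $q\ge1$, and that $q\int h|u_q-e_\lambda|\,dx\to0$. This proves the claims about $\omega(r_k)$ and $p_k-\tilde p_k$. Concavity of $\lambda$ gives $r_{k+1}\ge r_k/2$. If $r_{k+j}>r_k/2$, then $\omega(r_{k+j})\ge\omega(r_k)/8$ by \eqref{sub}, which is impossible for large $j$.
\end{proof}

\begin{lem}\label{reverse}
Let
\[
D_x(t)=\frac{h(x+L(t))}{h(x)}\,1_{\{S(t)-L(t)\le x\}} .
\]
Under the measure $D_x(t)\,\PP$, the reversed process $(L,Y)(t)-(L,Y)((t-s)-)$, $s\le t$, has the law of $(L,Y)$ on $[0,t]$ under $\PP^x$. There is $\gamma'>0$ such that, for every bounded c\`adl\`ag process $F$, not necessarily adapted,
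\[
\lim_{x\to0}\EE\int_0^TF(t)D_x(t)\,dt=\gamma'\,\EE\int_0^TF(t)\,h(L(t))\,d\ell(t).
\]
\end{lem}

\begin{proof}
Reversal preserves the law of $(L,Y)$ under $\PP$, and it turns $D_x(t)$ into the density of $\PP^x$ on $\CF_t$. This proves the first claim.

Let $O_x(v)$ be the time that $S-L$ spends in $[0,x]$ before $\ell^{-1}(v)$. It is a subordinator in $v$. Put $\gamma'=\EE\ell^{-1}(1)=\EE\Xi(1)/\EE L(1)<\infty$. By reversal, $\PP(S(t)-L(t)\le x)\to h(x)$ as $t\to\infty$. The law of large numbers therefore gives $\EE O_x(1)=\gamma'h(x)$.

By (F3) for $-L$, the process $S-L$ started in $(0,x]$ spends an expected time at most $\gamma xh(x)$ in $[0,x]$ before it hits $0$. The Markov property of the excursion measure then gives
\[
\operatorname{Var}O_x(1)\le2\gamma xh(x)\,\EE O_x(1)=o(h(x)^2).
\]
So $O_x(v)/h(x)\to\gamma'v$ in $L^2$. By monotonicity, the measures $h(x)^{-1}1_{\{S-L\le x\}}\,dt$ converge weakly on $[0,T]$, in probability, to the atomless measure $\gamma'd\ell$. Their total mass is at most
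\[
\frac1{h(x)}\sum_{i\ge0}1_{\{\ell^{-1}(i)\le T\}}\big(O_x(i+1)-O_x(i)\big).
\]
In each term the two factors are independent, and $\PP(\ell^{-1}(i)\le T)$ decays exponentially in $i$. So the total masses are bounded in $L^2$ for $x\le1$. Since $h$ is bounded and uniformly continuous, the second claim follows.
\end{proof}

\section{Estimates for the conditional law of a jump}\label{aC}

Let $K$ be any probability measure on $[-1,1]$. Let $\theta,\kappa,J,V$ be given by \eqref{theta} and \eqref{JV}. The constants below do not depend on $K$. We write $\|F\|^2=\int_0^\infty F(x)^2h(x)\,dx$.

\begin{lem}\label{upper}
We have $\|\theta\|^2\le C(J+V)$ and $\int_0^\infty\kappa\log(2+\kappa)\,h\,dx\le CV$.
\end{lem}

\begin{proof}
By subadditivity, $\kappa(x)\le\int_{y>x}(h(y)/h(x))\,K(dy)$, and $h(y)/h(x)\le2y/x$ for $y>x$. By Jensen's inequality, the second integral is at most
\[
\int_{y>0}K(dy)\,h(y)\int_0^y\log(2+2y/x)\,dx\le CV .
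\]

For the first bound put $\mu(r)=m_r/r$, $K^\pm(r)=K(\pm y>r)$ and $\bar K=K^++K^-$. Put also
\[
Q(R)=\int\Big(\frac{|y|}R\wedge1\Big)^{3/2}K(dy)=\frac32\int_0^1\bar K(vR)\,v^{1/2}\,dv .
\]
Let $x\in[R,2R]$. The jumps with $|y|>R/2$ contribute at most $\bar K(R/2)\le CQ(R)$ to $|\theta(x)|$. For the other jumps we use Lemma \ref{reg}, Minkowski's inequality, and the bound $|\int_{|y|\le R/2}y\,K(dy)-m_R|\le R\bar K(R/2)$. This gives
\[
\int_R^{2R}\theta^2h\,dx\le C\,\omega(R)\big(\mu(R)^2+Q(R)^2\big).
\]
Integrating against $dR/R$, we get $\|\theta\|\le C(\|\mu\|+\|Q\|)$.

By \eqref{sub}, $\|F(v\,\cdot)\|\le\sqrt2\,v^{-1}\|F\|$ for $v\le1$. Hence $\|Q\|\le C\|\bar K\|$. Clearly $\|K^+\|^2\le V$ and $\|\mu\|^2\le J+V$. Finally, the identity $m_r-m_{r/2}=\int_{r/2}^r(K^+-K^-)\,dv$ gives
\[
K^-(r)\le K^+(r/2)+2|\mu(r)|+|\mu(r/2)| .
\]
So $\|K^-\|^2\le C(J+V)$, and the proof is complete.
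\end{proof}

The next lemma is the converse estimate. It shows that $J$ is controlled by the averages $\bar\theta_k=\int\theta\,p_k\,dx$, although $\theta$ may change sign.

\begin{lem}\label{lower}
There are $n_0$ and $C$ such that, for each $n\ge n_0$ and a constant $C_n$ independent of $K$,
\[
J\le C\sum_{k\ge n}2^{-k}\bar\theta_k^2+C_nV .
\]
\end{lem}

\begin{proof}
For a sequence $(x_k)$ write $|x|_n^2=\sum_{k\ge n}2^{-k}x_k^2$. Put
\[
\tilde\theta_k=\int\theta\,\tilde p_k\,dx,\qquad\hat\theta_k=2^k\gamma\int\theta(x)h(x)e^{-x/r_k}\,dx .
\]
By the Cauchy--Schwarz inequality, $|\bar\theta_k-\tilde\theta_k|^2\le\|p_k-\tilde p_k\|_{L^1}\int\theta^2(p_k+\tilde p_k)\,dx$. By Lemma \ref{scales}, $|\bar\theta-\tilde\theta|_n^2\le\delta_n\|\theta\|^2$, where $\delta_n\to0$ does not depend on $K$. The sequence $\hat\theta$ is bounded and $\tilde\theta_k=2\hat\theta_k-\hat\theta_{k+1}$, so $|\tilde\theta|_n\ge(2-\sqrt2)\,|\hat\theta|_n$. With Lemma \ref{upper} we obtain
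\begin{equation}\label{hat}
|\hat\theta|_n^2\le C|\bar\theta|_n^2+C\delta_n(J+V).
\end{equation}

Next we compute $\hat\theta_k$. Let $\hat h(r)=\int_0^\infty h(x)e^{-x/r}dx\asymp\omega(r)$, and consider
\[
\int_{y_+}^\infty\big(h(x+y)-h(x)\big)e^{-x/r}\,dx .
\]
For $y\le0$ this equals $(e^{y/r}-1)\hat h(r)$. For $0<y\le r$ it equals the same expression up to $O(\omega(y))$. For $y>r$ it lies in $[0,\hat h(r)]$. Put $\chi(v)=e^{v\wedge1}-1$ and
\[
\chi_k=\int\chi(y/r_k)\,K(dy),\qquad s_k=\int\big(2^k\omega(y_+)\wedge1\big)\,K(dy).
\]
Since $\omega(r_k)\asymp2^{-k}$, we get the first of the following bounds:
\begin{equation}\label{chi}
|\chi_k|\le C(|\hat\theta_k|+s_k),\qquad|s|_0^2\le CV .
\end{equation}
The second follows from Jensen's inequality and a geometric summation.

It remains to recover $m_r$ from the $\chi_k$. Let $d_k=\int((|y|/r_k)\wedge1)^2\,K(dy)$. By \eqref{sub}, the part $y>0$ of this integral is at most $Cs_k$. With $j$ from Lemma \ref{scales}, consider the function
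\[
y\longmapsto r_{k+j}\,\chi(y/r_{k+j})-r_k\,\chi(y/r_k).
\]
For $y<0$ it equals $\int_0^{|y|}(e^{-v/r_k}-e^{-v/r_{k+j}})\,dv$, which is at least $c\,r_k((|y|/r_k)\wedge1)^2$. For $y>0$ its modulus is at most $C\,r_k((y/r_k)\wedge1)^2$. Integration against $K$ gives
\[
d_k\le C(|\chi_k|+|\chi_{k+j}|+s_k).
\]
For $r\in[r_{k+1},r_k]$ we have $|m_r-r_k\chi_k|\le Cr_kd_k$. Therefore, by \eqref{chi},
\[
\int_0^{r_n}\Big(\frac{m_r}r\Big)^2h(r)\,dr\le C\sum_{k\ge n}\omega(r_k)\big(\chi_k^2+d_k^2\big)\le C\big(|\hat\theta|_n^2+V\big).
\]
The range $r>r_n$ contributes at most $V/r_n$ to $J$. With \eqref{hat} we arrive at
\[
J\le C|\bar\theta|_n^2+C\delta_nJ+C_nV .
\]
Since $J$ is finite, the middle term can be absorbed once $n$ is large.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bertoin} J. Bertoin, \emph{L\'evy Processes}, Cambridge University Press, 1996.
\bibitem{Cetin} U. \c{C}etin, On absolutely continuous compensators and nonlinear filtering equations in default risk models, \emph{Stochastic Process. Appl.} 122 (2012); arXiv:1205.1154.
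\bibitem{CD} L. Chaumont and R. A. Doney, On L\'evy processes conditioned to stay positive, \emph{Electron. J. Probab.} 10 (2005), 948--961.
\bibitem{DGG} A. Davie, F. Germ and I. Gy\"ongy, On partially observed jump diffusions II. The filtering density, arXiv:2205.14534.
\bibitem{DZ} X. Dong and H. Zheng, Intensity process for a pure jump L\'evy structural model with incomplete information, arXiv:1405.3767.
\bibitem{DL} D. Duffie and D. Lando, Term structures of credit spreads with incomplete accounting information, \emph{Econometrica} 69 (2001), 633--664.
\bibitem{FH} B. P. W. Fernando and E. Hausenblas, Nonlinear filtering with correlated L\'evy noise characterized by copulas, \emph{Braz. J. Probab. Stat.} 32 (2018), 374--421; arXiv:1508.04567.
\bibitem{FRL} R. Frey, L. R\"osler and D. Lu, Corporate security prices in structural credit risk models with incomplete information: extended version, arXiv:1701.04780.
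\bibitem{GG} F. Germ and I. Gy\"ongy, On partially observed jump diffusions I. The filtering equations, arXiv:2205.08286.
\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.
\bibitem{JMP} S. Janson, S. M'Baye and P. Protter, Absolutely continuous compensators, \emph{Int. J. Theor. Appl. Finance} 14 (2011), 335--351.
\bibitem{KT} J. Kallsen and P. Tankov, Characterization of dependence of multidimensional L\'evy processes using L\'evy copulas, \emph{J. Multivariate Anal.} 97 (2006), 1551--1572.
\bibitem{Krylov} N. V. Krylov, On singularity as a function of time of a conditional distribution of an exit time, \emph{Probab. Theory Related Fields} 165 (2016); arXiv:1306.3934.
\bibitem{Kyp} A. E. Kyprianou, \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed., Springer, 2014.
\bibitem{LPP} R. Lyons, R. Pemantle and Y. Peres, Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes, \emph{Ann. Probab.} 23 (1995), 1125--1138.
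\bibitem{MM} B. Mallein and P. Mi{\l}o\'s, Brownian motion and random walk above quenched random wall, arXiv:1507.08578.
\bibitem{Ngom} W. Ngom, First passage time law for some L\'evy processes with compound Poisson: existence of a conditional density with incomplete observation, arXiv:1402.2000.
\bibitem{Vigon} V. Vigon, Votre L\'evy rampe-t-il?, \emph{J. London Math. Soc.} 65 (2002), 243--256.
\end{thebibliography}

\end{document}
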